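# An order-free pivot for the optimal treatment value when the estimated rule need not converge

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online one-step estimator gives confidence intervals for the mean outcome under an optimal treatment rule even when that rule is not unique, but its output depends on the order of the data. We construct a deterministic, permutation-invariant replacement. It reweights the sample along a differential equation driven by out-of-bag scores, and integrates a density along the solution. Suppose that outcomes and their regression estimates are bounded, true and estimated treatment probabilities are bounded away from zero, and the conditional outcome variance is nondegenerate. Then the construction yields an asymptotically uniform pivot for every learning algorithm, with an error bound that does not depend on the algorithm. This needs no convergence, stability or margin condition, and the algorithm may be trained on any fixed fraction $q<1$ of the sample. When the treatment mechanism is known, the resulting lower confidence bound is asymptotically valid however poor the algorithm is. When the bias of the scores is $o(n^{-1/2})$, in a sense somewhat stronger than convergence in probability, the two-sided interval is asymptotically exact and has root-$n$ length. If the scores also converge, it is asymptotically the usual Wald interval.

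## 1. Introduction

The optimal value is the mean outcome in a population whose members are treated according to the best rule based on their covariates. Inference for it is hardest at exceptional laws, where treatment has no effect in a stratum of positive probability. Regular estimators typically do not exist there [Hirano and Porter (2012)], and an estimated rule can remain random in large samples.

Luedtke and van der Laan (2016), henceforth LvdL, resolved this difficulty by evaluating each observation with a rule learned from its predecessors. The resulting martingale is asymptotically normal whether or not the rules converge. Their interval is asymptotically exact when the regret and a doubly robust remainder are $o_P(n^{-1/2})$, and its lower endpoint needs no condition on the regret. The price is an arbitrary ordering. At an exceptional law, two orderings can give estimates that differ on the scale of the interval itself. LvdL asked whether this noise can be removed while keeping the asymptotic guarantees.

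The same question arises wherever sample splitting is used, and existing answers give something up. Central limit theorems for cross-fitting impose stability or locality on the learner [Bayle et al. (2020), Fava (2026)]. Shi, Lu and Song (2020) average rules trained on $o(n)$ observations. This restores normality, but the required regret must then be attained with a vanishing fraction of the data. Softmax smoothing uses margin and rate conditions [Chen, Austern and Syrgkanis (2023)]. Subsampling calibration requires the split statistics to behave alike at two very different sample sizes [Guo and Shah (2025)]. Aggregating $p$-values works for every learner but costs a factor such as two in the level [Meinshausen, Meier and Bühlmann (2009), Vovk and Wang (2020)]. Averaging $e$-values over orderings also works for every learner, but gives only an upper bound on the level (arXiv:2612.42377).

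In this work we construct an order-free pivot that is asymptotically exact for every learner whose scores are bounded and satisfy a nondegeneracy condition. Under bias conditions somewhat stronger than those of LvdL, it reproduces their guarantees of exact coverage, root-$n$ length, a valid lower bound and efficiency. Without the nondegeneracy condition, a variant still gives a one-sided test in which the factor of two is replaced by $1+o(1)$.

Several known ideas enter the construction. Conditioning a Gaussian vector on a line is the basis of selective inference [Lee et al. (2016), Andrews, Kitagawa and McCloskey (2024)]. We use a curve traced out by the learner. Densities along flows appear in Cruzeiro (1983) and Rotskoff and Vanden-Eijnden (2019). Our curve is a cross-validated relative of nonparametric tilting [Efron (1981)] and of universal least favorable submodels [van der Laan and Gruber (2016)]. Its smoothness comes from the fact that bagging stabilizes any bounded algorithm [Soloff, Barber and Willett (2024)]. The proof is a Stein-type argument that starts from a leave-one-out identity, of the kind interpreted as a bet in arXiv:2612.40567.

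### Organization of article

Section 2 sets up the problem and Section 3 motivates the construction. Section 4 defines the procedure and states the main results. Section 5 treats computation, Section 6 examines the conditions, and Section 7 lists open questions. The Appendix contains all proofs.

## 2. Problem formulation

We observe i.i.d. copies $O_1,\dots,O_n$ of $O=(W,A,Y)\sim P_0$, with covariates $W$, treatment $A\in\{0,1\}$ and outcome $Y\in[0,1]$. Let $g_0(a|w)$ be the treatment mechanism. Let $\bar Q_0(a,w)$ and $\sigma_0^2(a,w)$ be the conditional mean and variance of $Y$. Write $P_0f=\int f\,dP_0$, and let $P_n$ be the empirical distribution. The value of a rule $d$ is $\Psi_d=E\bar Q_0(d(W),W)$, and our target is
$$\psi_0=\sup_{d\in\Pi}\Psi_d .$$
Here $\Pi$ is any class of rules. LvdL take all measurable rules.

A learner is a measurable map from the unordered observations indexed by $S\subset\{1,\dots,n\}$ to a rule $d_S\in\Pi$ and estimates $\bar Q_S,g_S$. Its *score* is
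$$f_S(o)=\frac{I(a=d_S(w))}{g_S(a|w)}\{y-\bar Q_S(a,w)\}+\bar Q_S(d_S(w),w).$$
With all nuisance functions evaluated at $(d_S(W),W)$, the bias of the score is
$$P_0f_S-\psi_0=(\Psi_{d_S}-\psi_0)+P_0\{(1-g_0/g_S)(\bar Q_S-\bar Q_0)\}.\tag{1}$$
The first term is minus the regret. The second vanishes if $g_S=g_0$, in which case $P_0f_S\le\psi_0$.

Our results use the scores only through conditions (A1)–(A4) below. They therefore apply to other scores and targets as well. For a randomized learner, one averages $f_S$ over its internal randomness.

## 3. Inference without an ordering

### 3.1. The challenge

Averaging the online statistic over all orderings removes the part of its variance that is due to the ordering. When that part is not negligible, the average no longer has the original normal limit. Its law depends on how the learner responds to noise, which we do not wish to model.

Permutation invariance alone is too weak a goal, since one could derive an ordering from a hash of the data. We also require that replacing $o(n)$ observations moves the interval by $o_P(n^{-1/2})$.

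### 3.2. A thought experiment

This subsection is motivation only. Suppose we observe $x\sim N(\mu,I)$, and that a rule is a vector $u$ with value $\langle u,\mu\rangle$. A smooth learner is then a vector field $u(x)$. Stein's (1981) unbiased estimate of the value of the learned rule is
$$m(x)=\langle u(x),x\rangle-\operatorname{div}u(x).$$
Its error is generally not normal.

Now follow the curve $\dot x(s)=u(x(s))$ through the observed point, and condition on this curve. By Liouville's formula, the position along it has density proportional to
$$\exp\Big(-\int_0^s\{m(x(r))-\langle u(x(r)),\mu\rangle\}\,dr\Big).$$
If every rule on the curve has value $\psi_0$, this is a one-parameter exponential family with natural parameter $\psi_0$. All other dependence on $\mu$ has disappeared, however much the rule changes along the curve.

In the actual problem we neither know a likelihood nor have a smooth learner. We will obtain smoothness by subsampling, move the data by reweighting, and replace Stein's estimate by an out-of-bag average.

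## 4. Estimation of and inference for the optimal value

### 4.1. The procedure

Fix a training fraction $q\in(0,1)$. Given weights $\omega\in[0,1/q]^n$, let $E_\omega$ average over a set $S$ that contains each $i$ independently with probability $q\omega_i$. The data are held fixed in this average. Define
$$a_i(\omega)=E_\omega f_{S\setminus i}(O_i),\qquad m(\omega)=\frac1n\sum_{i=1}^n\omega_ia_i(\omega).$$
At $\omega=\mathbf 1=(1,\dots,1)$, $m$ is the out-of-bag one-step estimator. Solve
$$\dot\omega_i(s)=n^{-1/2}\omega_i(s)\{a_i(\omega(s))-m(\omega(s))\},\qquad\omega(0)=\mathbf 1,\tag{2}$$
on a window $[-R,R]$, and put $m_s=m(\omega(s))$. The equation preserves $\sum_i\omega_i=n$.

For a function $s\mapsto\mu_s$ on the window, let
$$\mathsf H[\mu]=\frac{\int_0^R\exp(-\sqrt n\int_0^s\mu_t\,dt)\,ds}{\int_{-R}^R\exp(-\sqrt n\int_0^s\mu_t\,dt)\,ds}.\tag{3}$$
This functional decreases when $\mu$ increases pointwise. The function $H_n(v)=\mathsf H[m_\cdot-v]$ is continuous and strictly increasing from $0$ to $1$. Set
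$$\hat\psi_\alpha=H_n^{-1}(\alpha).$$
Our point estimate is $\hat\psi_{1/2}$, our lower bound is $\hat\psi_\alpha$, and our two-sided interval is $[\hat\psi_{\alpha/2},\hat\psi_{1-\alpha/2}]$. Each is a deterministic function of the unordered sample.

### 4.2. A pivot for every learner

The population counterparts of $a_i$ and $m$ are
$$b_i(\omega)=E_\omega P_0f_{S\setminus i},\qquad\theta(\omega)=\frac1n\sum_{i=1}^n\omega_ib_i(\omega),\qquad\theta_s=\theta(\omega(s)).$$
Each $\theta_s$ is a convex combination of the numbers $P_0f_S$. If $g_S=g_0$, it is the value of a mixture of learned rules.

We use two conditions, each required for every possible training set.

* **(A1)** $|f_S|\le M$.
* **(A2)** $P_0(f_S\zeta)\ge c_0>0$ for one fixed function $\zeta$ with $|\zeta|\le1$ and $P_0\zeta=0$.

The function $\zeta$ need not be known. Section 6.1 verifies both conditions under standard assumptions.

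**Theorem 1.** *Assume (A1) and (A2), and let $H^\circ=\mathsf H[m_\cdot-\theta_\cdot]$. There are positive constants $c,C,n_0$, depending only on $(q,M,c_0)$, such that for $n\ge n_0$ and $1\le R\le\sqrt{\log n}$ the procedure is well defined and*
$$\sup_{0\le\alpha\le1}|\Pr(H^\circ\le\alpha)-\alpha|\le\Delta_n:=Ce^{-cR^2}+e^{CR^2}n^{-1/4}.$$

This theorem takes the place of the martingale central limit theorem. The law and the learner may both change with $n$. If $R$ is a small multiple of $\sqrt{\log n}$, then $\Delta_n$ decays polynomially.

By monotonicity, $H^\circ=H_n(\theta^*)$ for a unique $\theta^*$ between $\min_s\theta_s$ and $\max_s\theta_s$. When $\Delta_n\to0$, our intervals thus have asymptotically exact coverage for this data-adaptive quantity, regardless of the quality of the learner.

### 4.3. Two-sided confidence interval for the optimal value

Let $\beta_S=\sqrt n(P_0f_S-\psi_0)$. In (A4), $S$ has inclusion probabilities $q$, and expectations are over both $S$ and the data.

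* **(A3)** $R=R_n\to\infty$ and $R_n^2=o(\log n)$.
* **(A4)** $|\beta_S|\le\varepsilon_nU+U'$ for nonnegative $U,U'$, where $\varepsilon_n\to0$, $Ee^{U^2}\le2$, and $e^{CR_n^2}EU'^2\to0$ for every $C$.

**Theorem 2.** *Under (A1)–(A4), for each $\alpha\in(0,1)$:*

1. *$\Pr(\psi_0\le\hat\psi_\alpha)\to\alpha$, and the two-sided interval has limiting coverage $1-\alpha$.*
2. *$\hat\psi_\alpha-\psi_0=O_P(n^{-1/2})$.*
3. *Replacing any prespecified $o(n)$ observations by independent copies changes $\hat\psi_\alpha$ by $o_P(n^{-1/2})$.*

### 4.4. Conditions for asymptotic efficiency

Nothing is lost to first order when the scores converge.

**Corollary 3.** *Fix $P_0$ and assume (A1)–(A4). Suppose $E\,P_0(f_S-f_\infty)^2\to0$ for a fixed function $f_\infty$ with variance $\sigma^2$, where $S$ is drawn as in (A4). With $z_\alpha$ the standard normal $\alpha$-quantile,*
$$\hat\psi_\alpha=P_nf_\infty+z_\alpha\sigma/\sqrt n+o_P(n^{-1/2}).$$

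Suppose that $\Pi$ is unrestricted, $P_0$ is non-exceptional, and $f_\infty$ is the score formed from $\bar Q_0$, $g_0$ and the optimal rule. By Theorem 1 of LvdL, $f_\infty-\psi_0$ is the canonical gradient. Hence $\hat\psi_{1/2}$ is efficient, for every $q$.

### 4.5. Lower bound for the optimal value

**Theorem 4.** *Assume (A1) and (A2).*

1. *If $P_0f_S\le\psi_0$ always, as when $g_S=g_0$, then $\Pr(\hat\psi_\alpha>\psi_0)\le\alpha+\Delta_n$ for $n$ and $R$ as in Theorem 1.*
2. *If (A3) holds, and (A4) holds with $\max(\beta_S,0)$ in place of $|\beta_S|$, then $\limsup_n\Pr(\hat\psi_\alpha>\psi_0)\le\alpha$.*
3. *If (A3) holds, then $\hat\psi_\alpha\ge\min_s\theta_s-O_P(n^{-1/2})$.*

By (1), the first two parts require nothing of the regret. With an asymmetric window, one-sided validity does not need (A2) either.

**Theorem 5.** *Assume only (A1). Let $1\le r\le R$ and $r+R\le\sqrt{\log n}$. Define $H_n^+(v)$ as $H_n(v)$, but with the denominator of (3) taken over $[-r,R]$. If $P_0f_S\le v$ always, then for $n\ge n_0$,*
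$$\Pr\{H_n^+(v)\le\alpha\}\le(1+r/R)\alpha+e^{CR^2}n^{-1/4},$$
*where $C$ and $n_0$ depend only on $(q,M)$.*

This applies to any test that learns a bounded score on one part of the data and checks its mean on the rest. We make no claim about its power when (A2) fails.

## 5. Computation

The average $E_\omega$ ranges over all subsets, but it can be simulated. Solve (2) in both directions by Euler's method with step $1/B$. At each iterate $\hat\omega$, draw fresh sets $S_1,\dots,S_B$ with inclusion probabilities $q\hat\omega_i$, and use
$$\hat a_i=\frac1B\sum_{b=1}^B\frac{I(i\notin S_b)f_{S_b}(O_i)}{1-q\hat\omega_i},\qquad\hat m=\frac1n\sum_i\hat\omega_i\hat a_i .$$
Insert the resulting piecewise constant curve $\hat m$ in (3).

**Theorem 6.** *Under (A1)–(A4), if $B\ge e^{R_n^2}$, then the simulated quantile differs from $\hat\psi_\alpha$ by $o_P(n^{-1/2})$.*

The scheme uses $O(R_nB^2)$ fits of the learner. Thus $n^{o(1)}$ fits make the simulation noise negligible.

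## 6. Discussion of the conditions

### 6.1. Conditions (A1) and (A2)

Suppose $0\le\bar Q_S\le1$ and $g_0,g_S\ge\delta>0$. Then (A1) holds with $M=1+1/\delta$. For $\zeta=Y-\bar Q_0(A,W)$,
$$P_0(f_S\zeta)=P_0\Big\{\frac{I(A=d_S(W))}{g_S(A|W)}\sigma_0^2(A,W)\Big\}\ge\delta\,E\min_a\sigma_0^2(a,W).$$
So (A2) holds for every such learner as soon as both arms have a random outcome on a stratum of positive probability.

### 6.2. Condition (A4)

This is the counterpart of conditions (C4) and (C5) of LvdL. It is stronger, because the curve (2) visits training sets that are moderately unlikely under the original weights.

It holds for every window satisfying (A3) if the root mean square of (1) is $O(n^{-1/2-\gamma})$ for some $\gamma>0$. If that root mean square is only $o(n^{-1/2})$, it holds when $R_n$ grows slowly enough. For VC classes no such tuning is needed.

**Theorem 7.** *Let $\Pi$ be a countable VC class and let $g_S=g_0\ge\delta>0$. Let $d_S$ maximize the inverse probability weighted estimate of $\Psi_d$ on $S$. Under (A3), condition (A4) holds at every fixed $P_0$.*

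This is a tail version of the $o_P(n^{-1/2})$ regret bound of Luedtke and Chambaz (2020). It requires no margin condition and no unique optimal rule. It covers unrestricted rules when $W$ takes finitely many values.

## 7. Discussion and future work

Under (A1)–(A4), exact inference with a non-convergent learner does not require a martingale ordering. The interval we obtain is generally not of Wald form, and we have not shown that the online estimator itself can be averaged without changing its limit.

Three matters remain open. First, at exceptional laws we know the order of the interval's length, but not how its constant compares with that of the online interval. Second, we have run no simulations and have not optimized constants, so practical choices of $q$, $R$ and $B$ need study. Third, (A2) fails in tests whose scores can reverse sign, and it would be useful to know when the test in Theorem 5 is nevertheless exact.

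## Appendix: Proofs

### A.1. Notation and smoothness

Throughout, $n\ge n_0$ and $1\le R\le\sqrt{\log n}$, and constants may change from line to line. The norm $\|\cdot\|$ of a vector or array is Euclidean, and $\|U\|_3=\sum_{k=0}^3\|\nabla^kU\|$ at a given $\omega$. Put
$$V_i(\omega)=n^{-1/2}\omega_i(a_i-m),\quad T=\sqrt n(m-\theta),\quad X(\omega)=n^{-1/2}\sum_i\omega_i\zeta(O_i),\quad b(\omega)=E_\omega P_0f_S .$$
Take $\zeta=0$ when (A2) is not assumed. The functions $a_i,b_i,b,m,T,X$ are affine in each coordinate, and $a_i,b_i$ do not involve $\omega_i$.

Let $\Phi_s$ be the flow of $V$, and let $\mathbf 1^{(i)}$ be $\mathbf 1$ with coordinate $i$ set to zero. Let $\mathcal D=\{\omega:\max_j|\omega_j-1|\le(1-q)/2\}$. Start the flow at $\mathbf 1$ or $\mathbf 1^{(i)}$. A zero coordinate stays zero, and the others satisfy $|\dot\omega_j|\le3M\omega_j/\sqrt n$ while they remain within $(1-q)/2$ of $1$. So the flow exists for $|s|\le2\sqrt{\log n}$, and its nonzero coordinates satisfy
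$$|\omega_j(s)-1|\le C|s|/\sqrt n.\tag{4}$$
Define
$$T_s(\omega)=T(\Phi_s\omega),\quad X_s(\omega)=X(\Phi_s\omega),\quad K_s(\omega)=\int_0^sT_t(\omega)\,dt,\quad\rho_s=e^{-K_s}.$$
For these four functions, an omitted argument means $\omega=\mathbf 1$. Thus $H^\circ=\int_0^R\rho/\int_{-R}^R\rho$.

Let $\gamma$ be any function of $S$, let $\omega\in\mathcal D$, and put $\varphi(x)=x/(1-qx)$. We use three facts:
$$\|E_\omega\gamma\|_3\le C(E_\omega\gamma^2)^{1/2},\tag{5}$$
$$E_\omega|\gamma|\le e^{C\|\omega-\mathbf 1\|^2}(E_{\mathbf 1}\gamma^2)^{1/2},\qquad E_\omega\gamma^2\le C\|\omega-\mathbf 1\|^2+\log E_{\mathbf 1}e^{\gamma^2},\tag{6}$$
$$\omega_iE_\omega\gamma(S\setminus i)=\varphi(\omega_i)E_\omega[I(i\notin S)\gamma(S)].\tag{7}$$

For (5), derivatives with a repeated index vanish. The others are bounded multiples of the coefficients of $\gamma$ against products of standardized inclusion indicators. These products are orthonormal, so Bessel's inequality applies.

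For (6), the likelihood ratio of the two laws of $S$ has second moment $\prod_j\{1+q(\omega_j-1)^2/(1-q)\}$ under $E_{\mathbf 1}$. The logarithm of this product bounds their Kullback–Leibler divergence. The two claims follow from the Cauchy–Schwarz and Donsker–Varadhan inequalities. Fact (7) follows from independence of the inclusions.

**Lemma 8.** *Assume (A1). There is a function $\Lambda\ge0$ of the data, with $Ee^{\Lambda^2}\le2$, such that on $\mathcal D$,*
$$\|m\|_3+\|b\|_3\le C,\qquad\|V_i\|_3\le C/\sqrt n,\qquad\|T\|_3\le C(1+\Lambda+\|\omega-\mathbf 1\|).$$
*In particular, $\|V\|_3\le C$.*

*Proof.* By (5), $\|a_i\|_3+\|b\|_3\le C$. The product rule gives the bounds on $m$ and $V_i$. Next put $f_S^\circ=f_S-P_0f_S$ and
$$t(S)=n^{-1/2}\sum_{i\notin S}f^\circ_S(O_i),\qquad h_i(\omega)=n^{-1/2}E_\omega[I(i\notin S)f_S^\circ(O_i)].$$
By (7),
$$T(\omega)=\varphi(1)E_\omega t+\sum_i\{\varphi(\omega_i)-\varphi(1)\}h_i(\omega).\tag{8}$$

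By (5), $\|h\|_3\le C$. When the last sum is differentiated, terms in which no derivative falls on $\varphi$ have norm at most $C\|\omega-\mathbf 1\|$, by Cauchy–Schwarz. In the other terms $i$ is a free index, so their norm is at most $C\|h\|_3$.

Set $\Lambda^2=\log E_{\mathbf 1}\exp\{t^2/(4M^2)\}$. Given $S$ and the observations it indexes, $t(S)$ is a sum of independent centered terms. By Hoeffding's lemma it is sub-Gaussian with variance proxy $M^2$, so $Ee^{\Lambda^2}\le\sqrt2$. Now (5) and (6) bound the first term of (8). ∎

### A.2. Deleting one observation

Let $L=1+\Lambda+R$. Regard $z(\omega)=(K_s(\omega),X_s(\omega))_{|s|\le R}$ as an element of $C([-R,R];\mathbb R^2)$. Write $z=z(\mathbf 1)$, $z^i=z(\mathbf 1^{(i)})$, and $\partial_iz$ for the derivative at $\mathbf 1$. The next lemma shows that deletion is well approximated by differentiation, even after the errors are summed over $i$.

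**Lemma 9.** *Under (A1),*
$$\sum_i\big(\|z^i-z\|_\infty^2+\|\partial_iz\|_\infty^2+\|z^i-z+\partial_iz\|_\infty\big)\le L^2e^{CR}.$$
*Moreover, $|K_s(\mathbf 1)|$ and $|K_s(\mathbf 1^{(i)})|$ are at most $CRL$ for $|s|\le R$.*

*Proof.* At $\omega=\Phi_s\mathbf 1$, define
$$\lambda_i(s)=n^{-1/2}+|\partial_im|+\|\partial_iV\|+\|\nabla\partial_iV\|+L^{-1}(|\partial_iT|+\|\nabla\partial_iT\|),$$
and let $\Gamma_i^2=\int_{-R}^R\lambda_i^2$. Lemma 8 and (4) give $\sum_i\lambda_i^2\le C$, so $\sum_i\Gamma_i^2\le CR$.

Fix $i$. Let $\omega'=\Phi_s\mathbf 1^{(i)}$ and $\eta=\omega'-\omega$, and let $u$ be $\eta$ with coordinate $i$ set to zero. By (4), the segment from $\omega$ to $\omega+u$ lies in $\mathcal D$ and within distance $CR$ of $\mathbf 1$. If $U$ is affine in coordinate $i$, then
$$U(\omega')=U(\omega+u)-\omega_i\partial_iU(\omega+u).$$
This applies to $U=(V_j)_{j\ne i}$ and to $U=T/L$. Expanding both terms around $\omega$ and using Lemma 8, we get $\|U(\omega')\|\le C$ and
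$$\|U(\omega')-U(\omega)\|\le C(\lambda_i+\|u\|),\tag{9}$$
$$\|U(\omega')-U(\omega)-\nabla U(\omega)\eta\|\le C(\lambda_i^2+\|u\|^2).\tag{10}$$
In particular $|T(\omega)|$ and $|T(\omega')|$ are at most $CL$, which gives the bounds on $K_s$.

Bound (10) also holds for $U=V_i$. Indeed $V_i(\omega')=0$ and $\omega_i\partial_iV_i=V_i-n^{-1/2}\omega_i^2\partial_im$. The expression inside the norm therefore equals $-\nabla V_i\cdot u-n^{-1/2}\omega_i^2\partial_im$, and $\|\nabla V_i\|\le C/\sqrt n\le C\lambda_i$.

Since $u(0)=0$, (9) and Gronwall's inequality give $\sup_s\|u\|\le e^{CR}\Gamma_i$. Let $J=\partial_i\Phi_s(\mathbf 1)$. Then $\dot J=\nabla V(\omega)J$ and $\eta(0)+J(0)=0$. By (10) and Gronwall's inequality again, $\sup_s\|\eta+J\|\le e^{CR}\Gamma_i^2$.

Now integrate (9) and (10) for $U=T/L$, using $\partial_iK_s=\int_0^s\nabla T\cdot J$. For $X$, use that it is linear with coefficients at most $n^{-1/2}\le\Gamma_i$ in absolute value. This yields
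$$\|z^i-z\|_\infty\le Le^{CR}\Gamma_i,\qquad\|z^i-z+\partial_iz\|_\infty\le Le^{CR}\Gamma_i^2 .$$
As $\Gamma_i\le C\sqrt R$, also $\|\partial_iz\|_\infty\le Le^{CR}\Gamma_i$. Sum over $i$. ∎

For a function $F$ of the initial weights, define $\mathcal AF=(TF-V\cdot\nabla F)(\mathbf 1)$.

**Lemma 10 (integration by parts).** *Assume (A1). Let $F=\mathbb F\circ z$, where $\mathbb F$ is nonrandom and twice continuously Fréchet differentiable. Suppose its first two derivatives at any path $(K,X)$ have norm at most $\kappa e^{\|K\|_\infty}$. Then*
$$|E\mathcal AF|\le\kappa e^{CR^2}n^{-1/2}.$$

*Proof.* Unless an argument is shown, evaluate all functions at $\mathbf 1$. The quantity $F(\mathbf 1^{(i)})$ does not depend on $O_i$, and $a_i-b_i$ has mean zero given the other observations. Hence
$$E\Big[n^{-1/2}\sum_i(a_i-b_i)F(\mathbf 1^{(i)})\Big]=0.\tag{11}$$
Write $F(\mathbf 1^{(i)})=F-\partial_iF+r_i$. Taylor's theorem on the segment from $z$ to $z^i$, together with Lemma 9, gives
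$$\|\nabla F\|+\sum_i|r_i|\le\kappa L^2e^{CRL}.$$
We have $n^{-1/2}\sum_i(a_i-b_i)=T$. Also $n^{-1/2}(a_i-b_i)=V_i+v_i$, where $v_i=n^{-1/2}(m-b_i)$. Since $\theta$ is the average of the $b_i$ and $b_i=b-\partial_ib$,
$$\|v\|\le|m-\theta|+n^{-1/2}\|\nabla b\|\le CL/\sqrt n .$$
Substituting in (11) gives $|E\mathcal AF|\le C\kappa n^{-1/2}E[L^3e^{CRL}]$. The last expectation is at most $e^{CR^2}$ because $Ee^{\Lambda^2}\le2$. ∎

The group property of the flow gives $K_s(\Phi_\epsilon\omega)=K_{s+\epsilon}(\omega)-K_\epsilon(\omega)$. With dots denoting derivatives in $s$, it follows that
$$V\cdot\nabla\rho_s=T_0\rho_s+\dot\rho_s,\qquad V\cdot\nabla X_s=\dot X_s.\tag{12}$$

### A.3. Tails of the density

**Lemma 11.** *Under (A1) and (A2), for $0\le s\le R$ and $y\in\mathbb R$, both $E[\rho_sI(X_0\ge y)]$ and $E[\rho_{-s}I(X_0\le-y)]$ are at most*
$$\exp\{-(y-1+c_0s/2)_+^2/2\}+e^{CR^2}n^{-1/2}.$$

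*Proof.* Let $T^\zeta$ and $\Lambda^\zeta$ be the analogues of $T$ and $\Lambda$ for the bounded scores $\zeta f_S$. Along the solution of (2), condition (A2) and $\sum_i\omega_i=n$ give
$$\dot X_s=\frac1n\sum_i\omega_i\zeta(O_i)(a_i-m)\ge c_0-\frac{|T^\zeta(\omega(s))|+M|X_s|}{\sqrt n}.$$
By Lemma 8 and (4), the numerator is at most $C(R+\Lambda^\zeta+|X_0|)$. Hoeffding's inequality gives $\Pr(\pm X_0\ge x)\le e^{-x^2/2}$ for $x\ge0$. Hence $\dot X\ge c_0/2$ on the whole window, except on an event of probability at most $Ce^{-cn}$.

Choose $\chi$ with $I(x\ge y)\le\chi(x)\le I(x\ge y-1)$ and two continuous derivatives bounded by an absolute constant. For $0\le t\le s$, put $F_t=\rho_t\chi(X_{t-s})$. By (12), $\partial_tF_t=-\mathcal AF_t$. Integrating Lemma 10 over $t$ gives
$$E[\rho_s\chi(X_0)]\le E\chi(X_{-s})+e^{CR^2}n^{-1/2}.$$
Outside the exceptional event, $X_{-s}\le X_0-c_0s/2$. This proves the first bound. The second follows by reversing the signs of $s$ and $X$. ∎

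### A.4. Proofs of Theorems 1 and 5

Let $k:[0,1]\to[0,1]$ be continuously differentiable with $|k'|\le2n^{1/4}$. Define $G$ by $G(0)=0$ and $G'=k-\int_0^1k$. Then $G(1)=0$ and $|G'|\le1$. For a window $[x,y]$ of positive length containing $0$, put
$$Z=\int_x^y\rho,\qquad Z_+=\int_0^y\rho,\qquad H_{x,y}=Z_+/Z,\qquad N_{x,y}=Z\,G(H_{x,y}).$$

As functionals of $K$, the first two derivatives of $Z$ have norm at most $Z$, and those of $H_{x,y}$ are bounded by absolute constants. So Lemma 10 applies to $N_{x,y}$ with $\kappa=CRn^{1/4}$. By (12),
$$V\cdot\nabla Z=T_0Z+\rho_y-\rho_x,\qquad V\cdot\nabla Z_+=T_0Z_++\rho_y-1.$$
Because $N_{x,y}$ is homogeneous of degree one in $(Z_+,Z)$, the terms in $T_0$ cancel, leaving
$$\mathcal AN_{x,y}=G'(H_{x,y})-(\partial_x+\partial_y)N_{x,y}.\tag{13}$$
We also have $|\partial_xN|\le2\rho_x$, $|\partial_yN|\le2\rho_y$ and $|N|\le\min(Z_+,Z-Z_+)$.

*Proof of Theorem 1.* Take the window $[-R,R]$ and put $p=c_0R/4$. Let $\chi$ take values in $[0,1]$, equal $1$ on $[-p,p]$, vanish outside $[-p-1,p+1]$, and have two continuous derivatives bounded by an absolute constant. Then
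$$\mathcal A\{\chi(X_0)N\}=\chi(X_0)\mathcal AN-\chi'(X_0)\dot X_0N,\qquad|\dot X_0|\le C.$$
Lemma 10 and (13) give
$$\begin{aligned}|EG'(H^\circ)|\le{}&e^{CR^2}n^{-1/4}+\Pr(|X_0|>p)+2E[(\rho_R+\rho_{-R})I(|X_0|\le p+1)]\\&+C\int_0^RE[\rho_sI(X_0\ge p)+\rho_{-s}I(X_0\le-p)]\,ds.\end{aligned}$$
Apply Lemma 11 with $(s,y)=(R,-p-1)$ to the third term and with $y=p$ to the fourth. We obtain
$$\Big|Ek(H^\circ)-\int_0^1k\Big|\le Ce^{-cR^2}+e^{CR^2}n^{-1/4}.$$
The indicator of $[0,\alpha]$ lies between two admissible functions $k$ whose integrals are within $n^{-1/4}$ of $\alpha$. ∎

*Proof of Theorem 5.* Put $\ell=r+R$, and use Lemma 10 with $\ell$ in place of $R$. Slide the window, as in the serial test of Besag and Clifford (1989), by integrating (13) over $[x,y]=[u-\ell,u]$ for $0\le u\le\ell$. The last term integrates to zero, since $N_{-\ell,0}=N_{0,\ell}=0$. With $k$ an upper approximation to the indicator of $[0,\alpha]$, we get
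$$\frac1\ell\int_0^\ell\Pr(H_{u-\ell,u}\le\alpha)\,du\le\alpha+e^{CR^2}n^{-1/4}.$$
Now $H_{u-\ell,u}$ increases with $u$, and $H_n^+(v)\ge H_{-r,R}$ because $\theta_s\le v$. So the left side is at least $(R/\ell)\Pr\{H_n^+(v)\le\alpha\}$. ∎

### A.5. Proofs of Theorems 2 and 4 and Corollary 3

Extend all densities by zero outside $[-R_n,R_n]$. Let $c_1=c_0^2/32$ and $\mathcal L=L^1(e^{c_1s^2}ds)$. For nonnegative $\pi\in\mathcal L$ with mass on both half-lines, put
$$\mathsf h(x;\pi)=\frac{\int_0^\infty e^{xs}\pi_s\,ds}{\int e^{xs}\pi_s\,ds},$$
and let $x_\alpha(\pi)$ solve $\mathsf h(x;\pi)=\alpha$. Both $\mathsf h(0;\cdot)$ and $x_\alpha$ are continuous in $\mathcal L$, because $\mathsf h$ is continuous in $\pi$ and strictly increasing in $x$.

**Lemma 12.** *Assume (A1)–(A3). Then $\int\rho_se^{2c_1s^2}ds$ and $x_\alpha(\rho)$ are $O_P(1)$. If $\rho^*\ge0$ and $\|\rho^*-\rho\|_{\mathcal L}=o_P(1)$, then*
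$$x_\alpha(\rho^*)=x_\alpha(\rho)+o_P(1),\qquad\mathsf h(0;\rho^*)=H^\circ+o_P(1).$$
*This applies to $\rho^*=e^{-K^*}$ whenever $\sup_{|s|\le R_n}|K_s^*-K_s|/(1+s^2)=o_P(1)$.*

*Proof.* For fixed $y$, Lemma 11 and (A3) show that $E[I(|X_0|\le y)\int\rho_se^{2c_1s^2}ds]$ is bounded, since $2c_1<c_0^2/8$. As $X_0=O_P(1)$, the integral is $O_P(1)$. Also,
$$K_0=0,\qquad|\dot K_s|\le C(1+\Lambda+|s|).\tag{14}$$
By Arzelà–Ascoli and the tail bound just proved, $\rho$ lies with arbitrarily high probability in a fixed compact subset of $\mathcal L$ whose members are bounded away from zero on $[-1,1]$. Continuity at the points of this compact set gives the claims about $x_\alpha$ and $\mathsf h$. The last claim follows from $e^{\epsilon(1+s^2)}-1\le C\epsilon e^{c_1s^2}$ for $0\le\epsilon\le c_1/2$. ∎

By (7) and $\sum_i\omega_i=n$,
$$-CE_{\omega(s)}(\beta_S)_-\le\sqrt n(\theta_s-\psi_0)\le CE_{\omega(s)}(\beta_S)_+.\tag{15}$$
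For $U,U'$ as in (A4), fact (6) and Markov's inequality give, uniformly over $\omega\in\mathcal D$ with $\|\omega-\mathbf 1\|\le CR_n$,
$$(E_\omega U^2)^{1/2}\le C\|\omega-\mathbf 1\|+O_P(1),\qquad R_nE_\omega U'=o_P(1).\tag{16}$$

*Proof of Theorem 2.* Let $K_s^*=\sqrt n\int_0^s(m_t-\psi_0)\,dt$ and $\rho^*=e^{-K^*}$. By (4), (15) and (16), $|K_s^*-K_s|\le o_P(1)(1+s^2)$ uniformly on the window. Moreover,
$$H_n(\psi_0)=\mathsf h(0;\rho^*),\qquad\sqrt n(\hat\psi_\alpha-\psi_0)=x_\alpha(\rho^*).$$
Parts 1 and 2 follow from Lemma 12 and Theorem 1.

For part 3, let $K'$ and $\rho'$ be computed after replacing the observations in a set $\mathcal I$. Fix $s$. The Efron–Stein inequality, exchangeability, and Lemma 9 with $R=\max(1,|s|)$ give
$$E(K_s-K_s')^2\le2\sum_{i\in\mathcal I}E\{K_s(\mathbf 1)-K_s(\mathbf 1^{(i)})\}^2\le C_s|\mathcal I|/n\to0 .$$
By (14), $K-K'\to0$ in probability uniformly on compact sets. The tail bound in Lemma 12 holds for both samples, so $\|\rho-\rho'\|_{\mathcal L}=o_P(1)$. Lemma 12 completes the proof. ∎

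*Proof of Theorem 4.* In part 1, $\theta_s\le\psi_0$, so $H_n(\psi_0)\ge H^\circ$ and Theorem 1 applies.

In part 2, (15) and (16) give $\sqrt n(\theta_s-\psi_0)\le\epsilon_n(1+|s|)$ with $\epsilon_n=o_P(1)$. Put $K_s^*=K_s+\epsilon_n\int_0^s(1+|t|)\,dt$. By monotonicity and Lemma 12,
$$H_n(\psi_0)\ge\mathsf h(0;e^{-K^*})=H^\circ+o_P(1).$$

For part 3, monotonicity gives $\hat\psi_\alpha\ge\min_s\theta_s+x_\alpha(\rho)/\sqrt n$. ∎

*Proof of Corollary 3.* Conditions (A4) and (A2) imply $P_0f_\infty=\psi_0$ and $\sigma\ge c_0$. Put $\tilde f_S=f_S-f_\infty$, and let $\tilde T$ and $\tilde t$ be the corresponding versions of $T$ and $t$. The variable
$$\epsilon_n^2=E_{\mathbf 1}\Big[\tilde t^{\,2}+P_0\tilde f_S^2+\frac1n\sum_{i\notin S}\tilde f_S(O_i)^2\Big]$$
has mean at most $3E\,P_0\tilde f_S^2\to0$. By (6)–(8), uniformly for $s$ in a compact set,
$$\tilde T(\omega(s))^2+\frac1n\sum_i\{a_i(\omega(s))-f_\infty(O_i)\}^2=O(\epsilon_n^2).$$

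The remaining part of $T_s$ is $n^{-1/2}\sum_i\omega_i(s)\{f_\infty(O_i)-\psi_0\}$. It starts at $\mathbb G_n=\sqrt n(P_nf_\infty-\psi_0)$. By (2), (4) and the law of large numbers, its derivative is
$$\frac1n\sum_i\omega_i\{f_\infty(O_i)-\psi_0\}(a_i-m)=\sigma^2+o_P(1).$$
Thus $K_s=s\mathbb G_n+\sigma^2s^2/2+o_P(1)$ on compact sets. Since $\sigma^2/2>2c_1$, the tail bound in Lemma 12 shows that $\rho$ is within $o_P(1)$ of $\exp(-s\mathbb G_n-\sigma^2s^2/2)$ in $\mathcal L$. For the latter function, $x_\alpha=\mathbb G_n+\sigma z_\alpha$. Finally, $\sqrt n(\hat\psi_\alpha-\psi_0)=x_\alpha(\rho)+o_P(1)$ by the proof of Theorem 2. ∎

### A.6. Proof of Theorem 6

Condition on the data. The $\hat a_i$ are bounded on $\mathcal D$, so the iterates satisfy (4), and they preserve $\sum_i\hat\omega_i=n$. The simulated velocity is an average of $B$ independent vectors of bounded norm with mean $V(\hat\omega)$. Since $V$ is bounded and Lipschitz on $\mathcal D$, the discrete Gronwall inequality gives
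$$E\sup_s\|\hat\omega(s)-\omega(s)\|\le e^{CR}B^{-1/2}.$$
By Lemma 8, the resulting error in $T$ is at most $CL$ times as large.

The quantity $\sqrt n(\hat m-\psi_0)$ is the average over the sampled sets of
$$n^{-1/2}\sum_{i\notin S}\varphi(\hat\omega_i)f_S^\circ(O_i)+\psi_0n^{-1/2}\Big\{\sum_{i\notin S}\varphi(\hat\omega_i)-n\Big\}+\frac{\beta_S}n\sum_{i\notin S}\varphi(\hat\omega_i).$$
The first term has mean $T(\hat\omega)$. It differs from $\varphi(1)t(S)$ by at most $CR$, so its second moment is at most $CL^2$ by (6). The second term has mean zero and bounded variance.

The third term is at most $C(\varepsilon_nU+U')$ in absolute value. By (16), the sampled average of $U$ is at most $C|s|+O_P(1)$, up to an error with root mean square $O_P(RB^{-1/2})$. Also by (16), the sampled average of $U'$ has integral $o_P(1)$ over the window.

Because $e^{CR}B^{-1/2}\to0$ for every $C$, all the errors carrying a factor $B^{-1/2}$ also have integral $o_P(1)$. Hence, uniformly on the window,
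$$\sqrt n\int_0^s(\hat m_t-\psi_0)\,dt=K_s+o_P(1)(1+s^2).$$
By Lemma 12, the simulated and exact quantiles both equal $\psi_0+n^{-1/2}\{x_\alpha(\rho)+o_P(1)\}$. ∎

### A.7. Proof of Theorem 7

Write $\operatorname{reg}(d)=\psi_0-\Psi_d$, so that $|\beta_S|=\sqrt n\operatorname{reg}(d_S)$. Fix $\tau>0$. There is an $\eta>0$ such that any rule with regret at most $\eta$ is within $L^2(P_0)$-distance $\tau$ of rules with arbitrarily small regret. Otherwise there would be a sequence of counterexamples with regret tending to zero. A VC class is totally bounded, so this sequence would have a Cauchy subsequence, which is a contradiction.

Let $N=|S|$, and let $\mathbb G_N(d)$ be the empirical process of $I(A=d(W))Y/g_0(A|W)$ on $S$. Except on an event of exponentially small probability in $n$, we have $N\ge qn/2$ and $\operatorname{reg}(d_S)\le\eta$. Since $d_S$ maximizes the empirical value, we then have
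$$\sqrt N\operatorname{reg}(d_S)\le\Omega:=\sup_{\|d-d'\|_{L^2(P_0)}\le\tau}|\mathbb G_N(d)-\mathbb G_N(d')|.$$

For a bounded VC-type class, $\limsup_NE\Omega\to0$ as $\tau\to0$ [van der Vaart and Wellner (1996)]. Given $N$, Talagrand's inequality [Bousquet (2002)] yields
$$\Pr\{\Omega>2E\Omega+C\tau\sqrt x+Cx/\sqrt N\}\le e^{-x}.$$
So for each $\varepsilon>0$ and all large $n$,
$$\Pr\{|\beta_S|>\varepsilon(1+\sqrt x)\}\le2e^{-x},\qquad0\le x\le2\log n.$$
This remains true for some sequence $\varepsilon=\varepsilon_n'\to0$.

Split $|\beta_S|$ according to whether it exceeds $\varepsilon_n'(1+\sqrt{2\log n})$. The lower part equals $C\varepsilon_n'U$ with $Ee^{U^2}\le2$. The upper part $U'$ satisfies $EU'^2\le2/n$, because $|\beta_S|\le\sqrt n$. Under (A3), this is (A4). ∎
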